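# Fair Representation in Submodular Subset Selection: A Short Proof of the Pareto Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Fazzone, Wang, and Bonchi (2024) showed that their algorithm SMFR-Saturate approximates the Pareto frontier between a submodular utility function and $d$ submodular representativeness functions, under a knapsack or matroid constraint relaxed by a logarithmic factor. We give a short proof for both constraints, with the original parameters and running times. It uses no external theorem. The proof fixes one feasible solution and shows that greedy nearly reaches every target that this solution reaches. The same reasoning shows that the stated guarantees can also be met by a single set, found in one greedy run, without bisection, pruning, or any matroid argument.

## 1 Introduction

A subset chosen for a recommendation or coverage task often has to be useful overall and also serve several groups well. Fazzone et al. (2024) model this as *Submodular Maximization with Fair Representation* (SMFR).

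Let $V$ be a set of $n$ items, and let $f,g_1,\dots,g_d:2^V\to\mathbb{R}_{\ge0}$ be monotone submodular functions that vanish on $\emptyset$. We write $S+v$ for $S\cup\{v\}$. The family $\mathcal I$ of feasible sets is of one of two kinds:

- **Knapsack.** Items have costs $c(v)>0$, and $S$ is feasible if $c(S)=\sum_{v\in S}c(v)\le k$, where $k>0$.
- **Matroid.** The feasible sets are the independent sets of a matroid of rank $r\ge1$. They are closed under taking subsets and satisfy *augmentation*: if $B,J\in\mathcal I$ and $|B|<|J|$, then $B+t\in\mathcal I$ for some $t\in J\setminus B$.

For each objective $h$, put $\mathtt{OPT}_h=\max_{S\in\mathcal I}h(S)$. For $\alpha,\beta\in[0,1]$, a feasible set $T$ is *$(\alpha,\beta)$-approximate* if $f(T)\ge\alpha\,\mathtt{OPT}_f$ and $g_i(T)\ge\beta\,\mathtt{OPT}_{g_i}$ for all $i$. The maximal attainable pairs $(\alpha,\beta)$ form the Pareto frontier. The main result of Fazzone et al., their Theorems 1 and 2, approximates this frontier by $O(1/\varepsilon)$ sets whose cost or size may exceed the budget by a factor $O(\log\frac d\varepsilon)$.

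**Our Contributions.** We prove both theorems from one lemma: if some feasible set meets all the targets of a greedy call, then that call succeeds. The table shows what replaces each part of the original proof.

| Original proof | This proof |
|---|---|
| A two-sided reduction lemma, and a bound on a surrogate optimum to certify infeasibility | Comparison with one fixed set of zero deficit |
| Knapsack: select a prefix that crosses a cost threshold, unroll a recurrence, transfer the bound to the output | One invariant, which itself shows that the next step is affordable |
| Matroid: import the Fisher–Nemhauser–Wolsey theorem and apply it to shifted functions | Sort the fixed set and apply augmentation |
| Import two closure properties of submodular functions | One formula for marginal gains |
| Analyze the search once for each constraint | One shared invariant, $\alpha_{\max}\ge\alpha^*$ |

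The entire proof is in Appendices A.1 and A.2. If the algorithm may be changed, even less is needed. Theorem 3 obtains all the stated guarantees, for both constraints, from the knapsack invariant alone. It returns one set and runs faster.

**Paper Organization.** Section 2 credits earlier work. Section 3 states the algorithm and its guarantees, Section 4 gives the single-run variant, and Section 5 concludes. Appendix A contains the proofs.

## 2 Related Work

**Greedy Algorithms with Knapsack or Matroid Constraints.** Our elementary tools are classical. Bounding the remaining gap by a sum of marginal gains goes back to Nemhauser et al. (1978). Wolsey (1982) analyzed greedy submodular cover, and Goyal et al. (2013) proved the logarithmic bound for approximate cover. Our knapsack invariant is the familiar exponential decay behind such bounds.

Fisher et al. (1978) proved that greedy is a $\frac12$-approximation over a matroid; see also Călinescu et al. (2011). Torrico et al. (2021) iterated that theorem, and Fazzone et al. follow their argument. Feldman & Kuhnle (2025, Theorems 4.32 and 4.35) give bicriteria greedy bounds for both constraints. Lemma 1 is a form of these known bounds, which we prove directly. Its matroid case applies the sorting argument for linear weights (Rado, 1957; Gale, 1968; Edmonds, 1971) to the marginal gains left at the end of a round.

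**Multi-objective Submodular Maximization.** Summing truncated objectives is the idea behind Saturate (Krause et al., 2008). He & Kempe (2016) combined it with normalization by approximate optima and with approximate covering. Both methods restart greedy inside a binary search, as does the private variant of Hou et al. (2026).

Wang et al. (2024) first cover a fairness target and then append items from a solution for $f$. We borrow that step in Section 4. Keeping the selected items while revising a guess of the optimum, as we do there, is familiar from online set cover (Alon et al., 2009).

## 3 The SMFR-Saturate Framework

Fix $\varepsilon\in(0,1)$ and put $\eta=\varepsilon/2$. A $\delta$-approximation algorithm $\mathcal A$ for a single objective, with running time $t(\mathcal A)$, supplies estimates
$$\delta\,\mathtt{OPT}_h\le \mathtt{OPT}'_h\le\mathtt{OPT}_h\qquad(h=f,g_1,\dots,g_d).$$
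A pair $(\alpha,\beta)$ sets the *targets* $\tau_f=\alpha\,\mathtt{OPT}'_f$ and $\tau_{g_i}=\beta\,\mathtt{OPT}'_{g_i}$. Define the *deficit* of a set and the *gain* of an item by
$$D(S)=D_{\alpha,\beta}(S)=\sum_{h:\ \tau_h>0}\max\Big\{0,\ 1-\frac{h(S)}{\tau_h}\Big\},\qquad \Delta(v\mid S)=D(S)-D(S+v).$$
In the notation of Fazzone et al., $D=d+1-F'_{\alpha,\beta}$. Their two greedy routines start from $S=\emptyset$ and break ties arbitrarily.

- **CostEffectiveGreedy** (knapsack) has budget $K=k\big(1+\ln\frac{d+1}{\eta}\big)$. While some $v\notin S$ has $c(S+v)\le K$, it adds such an item with the largest ratio $\Delta(v\mid S)/c(v)$.
- **IterativeGreedy** (matroid) runs $L=\lceil\log_2\frac{d+1}{\eta}\rceil$ rounds. Each round starts with $B=\emptyset$. While some $v\notin B$ has $B+v\in\mathcal I$, it adds such an item with the largest gain $\Delta(v\mid S)$ to both $B$ and $S$.

To *test* $(\alpha,\beta)$ is to run the appropriate routine. Its output $S_{\alpha,\beta}$ carries the *label* $(\alpha,\beta)$. The test *passes* if $D_{\alpha,\beta}(S_{\alpha,\beta})\le\eta$.

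**Lemma 1.** *If some $T\in\mathcal I$ has $D_{\alpha,\beta}(T)=0$, then the test $(\alpha,\beta)$ passes.*

*Proof.* Given in Appendix A.1. □

**Algorithm 1: SMFR-Saturate** (Fazzone et al., 2024)

```
1  Compute the estimates OPT' and set 𝒮 ← ∅
2  for β = 0, η, 2η, … with β ≤ 1:
3      α_min ← 0;  α_max ← 1
4      while α_max − α_min > η:
5          α ← (α_min + α_max)/2
6          if the test (α, β) passes then α_min ← α else α_max ← α
7      if α_min = 0: test (0, β), and go to the next β if it fails
8      delete from 𝒮 each set with label (α', β'), α' ≤ α_min, β' < β
9      add S_{α_min, β} to 𝒮
10 return 𝒮
```

**Conventions.** We follow the review version of Fazzone et al. and make four points explicit.

1. When no test passes, their pseudocode stores $S_{0,\beta}$ without having computed it, and their proof assumes that this set passed its test. Line 7 fills in that case. It has no effect on any run for which their pseudocode is defined.
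2. Objectives with target zero are omitted individually. Otherwise, one identically zero $g_i$ would switch off the others.
3. Greedy picks exclude items already in $S$ (knapsack) or in $B$ (matroid).
4. As in their time bounds, an evaluation of $F'_{\alpha,\beta}$, and hence of $D$, counts as one step. So does a feasibility check. Logarithms inside $O(\cdot)$ are taken to be at least $1$.

**Theorem 1** (Fazzone et al., 2024). *Under a knapsack constraint, Algorithm 1 takes $O\big(d\,t(\mathcal A)+\frac{n^2}{\varepsilon}\log\frac1\varepsilon\big)$ time, and its output satisfies:*

1. *$|\mathcal S|=O(1/\varepsilon)$.*
2. *Every $S\in\mathcal S$ has $c(S)\le K=O(k\log\frac d\varepsilon)$.*
3. *For every $(\alpha^*,\beta^*)$-approximate solution, and in particular every Pareto optimal one, some $S\in\mathcal S$ has*
$$f(S)\ge(\delta\alpha^*-\varepsilon)\mathtt{OPT}_f\quad\text{and}\quad g_i(S)\ge(\delta\beta^*-\varepsilon)\mathtt{OPT}_{g_i}\ \text{ for all } i.$$

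**Theorem 2** (Fazzone et al., 2024). *Under a matroid constraint, Algorithm 1 takes $O\big(d\,t(\mathcal A)+\frac{nr}{\varepsilon}\log^2\frac d\varepsilon\big)$ time, and properties 1 and 3 hold. Every $S\in\mathcal S$ is a union of $L$ independent sets, so $|S|\le rL=O(r\log\frac d\varepsilon)$.*

*Proof.* Both theorems are proved in Appendix A.2. □

## 4 A Single-Run Framework

The trade-off between $f$ and the $g_i$ comes from the exact budget, and it can disappear when the budget is relaxed.

**Example 1.** *Let $V=\{u,v\}$, and allow one item to be chosen. Let $f$ count only $u$, and let $g_1$ count only $v$. This is the conflict exhibited by Fazzone et al., with frontier $\{(1,0),(0,1)\}$. The set $\{u,v\}$ dominates both points at twice the budget.*

In general, the set $S_f$ that $\mathcal A$ finds for $f$ can be appended at the price of one more budget, so there is no need to search over $\alpha$. The search over $\beta$ needs no restarts, because lowering a target never increases the deficit. In the matroid case, Algorithm 2 uses $c\equiv1$ and $k=r$, and only $\mathcal A$ consults the matroid.

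**Algorithm 2: Single run**

```
1  Compute the estimates OPT' and the set S_f;  S ← ∅;  β ← 1
2  while D(S) > η, where D = D_{0,β}:
3      if some v has c(v) ≤ k and Δ(v | S) ≥ c(v)·D(S)/k then S ← S + v
4      else β ← max{0, β − η}
5  return R = S ∪ S_f
```

**Theorem 3.** *The output of Algorithm 2 has $c(R)\le K+k$ and $f(R)\ge\delta\,\mathtt{OPT}_f$, and the family $\{R\}$ satisfies property 3. The running time is $O(d\,t(\mathcal A)+n^2+\frac n\varepsilon)$ for a knapsack and $O(d\,t(\mathcal A)+nr\log\frac d\varepsilon+\frac n\varepsilon)$ for a matroid.*

*Proof.* Given in Appendix A.3. □

For a matroid this gives $|R|=O(r\log\frac d\varepsilon)$, which is the bound that Fazzone et al. state. Unlike the sets from Algorithm 1, $R$ is not guaranteed to be a union of few independent sets.

## 5 Conclusion and Future Work

The guarantees of SMFR-Saturate follow by comparing greedy with one feasible set of zero deficit. Theorem 3 shows that, with a logarithmically relaxed budget, these guarantees do not require a family of solutions at all. A natural next question is how well the frontier can be approximated when the budget may grow by a factor below two, where appending $S_f$ is no longer affordable.

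## References

N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM J. Comput.*, 39(2):361–370, 2009.

G. Călinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 40(6):1740–1766, 2011.

J. Edmonds. Matroids and the greedy algorithm. *Math. Program.*, 1:127–136, 1971.

A. Fazzone, Y. Wang, and F. Bonchi. Fair representation in submodular subset selection: A Pareto optimization approach. *Trans. Mach. Learn. Res.*, 2024.

M. Feldman and A. Kuhnle. Bicriteria submodular maximization. arXiv:2507.10248, 2025.

M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions–II. In *Polyhedral Combinatorics*, pp. 73–87. Springer, 1978.

D. Gale. Optimal assignments in an ordered set: An application of matroid theory. *J. Combin. Theory*, 4:176–180, 1968.

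A. Goyal, F. Bonchi, L. V. S. Lakshmanan, and S. Venkatasubramanian. On minimizing budget and time in influence propagation over social networks. *Soc. Netw. Anal. Min.*, 3(2):179–192, 2013.

X. He and D. Kempe. Robust influence maximization. In *KDD*, 2016. arXiv:1602.05240.

T. Hou, Y. Wang, Y. Wang, C. Chen, M. Zhao, and F. Dang. Multi-objective submodular maximization with differential privacy. arXiv:2606.05596, 2026.

A. Krause, H. B. McMahan, C. Guestrin, and A. Gupta. Robust submodular observation selection. *J. Mach. Learn. Res.*, 9:2761–2801, 2008.

G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions–I. *Math. Program.*, 14:265–294, 1978.

R. Rado. Note on independence functions. *Proc. London Math. Soc.* (3), 7:300–320, 1957.

A. Torrico, M. Singh, S. Pokutta, N. Haghtalab, J. Naor, and N. Anari. Structured robust submodular maximization: Offline and online algorithms. *INFORMS J. Comput.*, 33(4):1590–1607, 2021.

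Y. Wang, Y. Li, F. Bonchi, and Y. Wang. Balancing utility and fairness in submodular maximization. In *EDBT*, pp. 1–14, 2024.

L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2(4):385–393, 1982.

## A Proofs of Lemmas and Theorems

### A.1 Proof of Lemma 1

An objective $h$ with $\tau_h>0$ contributes
$$\frac1{\tau_h}\min\big\{h(S+v)-h(S),\ \max\{0,\tau_h-h(S)\}\big\}$$
to $\Delta(v\mid S)$. Both arguments of the minimum are nonnegative and nonincreasing in $S$, so gains are too. Adding the items of $T$ to any set $S$, one at a time, brings its deficit to zero. Hence
$$D(S)\le\sum_{t\in T}\Delta(t\mid S).\tag{1}$$

**Knapsack.** Suppose that the test fails, so that $D(S)>\eta$ throughout the run. Initially,
$$D(S)\le(d+1)\,e^{-c(S)/k}.\tag{2}$$
Whenever (2) holds, $D(S)>\eta$ gives $c(S)<K-k$, so every item of $T$ is affordable. By (1) and $c(T)\le k$, some $t\in T$ has $\Delta(t\mid S)/c(t)\ge D(S)/k$. This gain is positive, so $t\notin S$. Greedy therefore picks another item $v$, with at least this ratio, and
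$$D(S+v)\le\big(1-c(v)/k\big)D(S)\le e^{-c(v)/k}D(S).\tag{3}$$
So (2) holds again. Thus greedy never stops, which is impossible because $V$ is finite.

**Matroid.** Let a round take the solution from $A$ to $A'$. Order $T=\{t_1,\dots,t_q\}$ so that the numbers $w_j=\Delta(t_j\mid A')$ are nonincreasing. When $|B|=j-1<q$, augmentation from $\{t_1,\dots,t_j\}$ provides an eligible item $t_i$ with $i\le j$. So the round makes a $j$-th pick, and that pick gains at least $\Delta(t_i\mid A\cup B)\ge w_i\ge w_j$. Summing over the picks and using (1),
$$D(A)-D(A')\ge w_1+\dots+w_q\ge D(A').$$
Each round therefore at least halves the deficit, which ends at most $(d+1)2^{-L}\le\eta$. □

### A.2 Proof of Theorems 1 and 2

Let $T$ be $(\alpha^*,\beta^*)$-approximate, and consider the iteration with $\beta^*-\eta<\beta\le\beta^*$. For every $\alpha\le\alpha^*$ we have $D_{\alpha,\beta}(T)=0$, since the estimates do not exceed the optima. By Lemma 1, all such tests pass, including the one in line 7 if it is run. Hence $\alpha_{\max}\ge\alpha^*$ throughout, and the iteration stores a set whose label is at least $(\alpha^*-\eta,\beta^*-\eta)$ in both coordinates.

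A stored set is deleted only in favor of one whose label is at least as large. So the final family contains a set $S$ with label $(a,b)\ge(\alpha^*-\eta,\beta^*-\eta)$. This set passed its test, so each term of $D_{a,b}(S)$ is at most $\eta$. That is, $h(S)\ge(1-\eta)\tau_h$ for every objective $h$, trivially so if $\tau_h=0$. Since $(1-\eta)a\ge a-\eta\ge\alpha^*-\varepsilon$,
$$f(S)\ge(1-\eta)\,a\,\delta\,\mathtt{OPT}_f\ge(\delta\alpha^*-\varepsilon)\mathtt{OPT}_f.\tag{4}$$
The same calculation with $b$ and $\beta^*$ bounds each $g_i(S)$. This proves property 3.

The remaining claims are counts. The routines enforce the cost and size bounds. The estimates take $d+1$ calls to $\mathcal A$. Each of the $O(1/\varepsilon)$ values of $\beta$ stores at most one set and runs $O(\log\frac1\varepsilon)$ tests. A test makes at most $n$ picks for a knapsack and at most $rL$ for a matroid, at $O(n)$ steps per pick. □

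### A.3 Proof of Theorem 3

Inequality (2) holds throughout Algorithm 2: insertions preserve it by (3), and lowering $\beta$ cannot increase $D_{0,\beta}(S)$. Before each insertion $D(S)>\eta$, so $c(S)<K-k$. Hence $c(S)\le K$ at the end, and $c(R)\le K+k$.

Each inserted item has positive gain, so it is new. There are thus at most $n$ insertions, and at most $K$ when costs are $1$. Since $D_{0,0}=0$, the value $\beta$ is lowered at most $\lceil1/\eta\rceil$ times. Each iteration takes $O(n)$ steps, which gives the running times.

Let $T$ be $(\alpha^*,\beta^*)$-approximate. Under either constraint, $c(T)\le k$. In any iteration with $\beta\le\beta^*$ we have $D_{0,\beta}(T)=0$, so by (1) some item of $T$ qualifies in line 3. Thus $\beta$ is lowered only from values above $\beta^*$, and it ends at least $\beta^*-\eta$. At termination $D(S)\le\eta$, so the calculation in (4) gives $g_i(R)\ge g_i(S)\ge(\delta\beta^*-\varepsilon)\mathtt{OPT}_{g_i}$. Finally, $f(R)\ge f(S_f)\ge\delta\,\mathtt{OPT}_f$. □
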